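# Confounding Width: Minimax Adjustment and Finite-Sample Causal Discovery Around Exposure-Outcome Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric adjustment for many confounders is widely believed to suffer from the curse of dimensionality, as is the independence test that certifies the adjustment set. We show that the convergence rate is governed by a different graphical quantity, the *width* $c$. When the adjustment set contains all parents of the exposure, $c$ is at most the largest number of these parents that enter any one other mechanism. It can equal one while every valid adjustment set is arbitrarily large. Suppose that the mechanisms linking these parents to the rest of the graph are $\beta$-smooth, and that all other mechanisms are arbitrary. We prove that the minimax error for the average treatment effect is of order $n^{-1/2}$ if $\beta>c/2$, and is $n^{-\beta/c+o(1)}$ otherwise, for any fixed number of confounders. The estimator is given a valid adjustment set but not the graph. It permits latent variables and needs no faithfulness assumption. For $\beta>c/2$, we also show that a valid adjustment set can be discovered and certified with an instrument from $O(\lambda^{-2})$ samples, where $\lambda$ is a faithfulness margin. An analogous bound holds for learning a Markov equivalence class, whatever the order of the tests involved.

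## 1 Introduction

Estimating a causal effect from observational data usually requires a *valid adjustment set* (VAS). When the causal graph is unknown, the same data must be used to find the set, to check it, and to adjust for it. A basic question is how many samples this takes without a parametric model.

Maasch et al. [2024] address the computational side of this problem. Their algorithm, local discovery by partitioning (LDP), searches for a VAS with quadratically many independence tests and no pretreatment assumption. They argue informally that it is sample efficient because most of its conditioning sets are small, and they leave finite-sample guarantees open. Yet the test that certifies its output, the $\mathbf Z_5$ criterion, conditions on every selected confounder. So does the subsequent effect estimate. For $d$ continuous confounders, standard theory permits root-$n$ estimation only if the smoothness orders of the propensity score and the outcome regression sum to at least $d/2$ [Robins et al., 2009]. Local discovery thus appears only to postpone the curse of dimensionality.

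We show that the number of confounders does not determine the rate. Consider an exposure $X$, an outcome $Y$, and twenty backdoor paths
$$X\leftarrow A_i\to B_i\to Y,\qquad i=1,\dots,20 .$$
Every VAS has at least twenty members. Let the conditional densities of $B_i$ given $A_i$ be Lipschitz and bounded away from zero. Let the mechanisms of $X$ and $Y$ be arbitrary, subject to overlap. On the forty covariates, neither the propensity score nor the outcome regression can be estimated at any uniform rate. Nevertheless, the effect can be estimated uniformly at rate $n^{-1/2}$, without knowing which covariates are the $A_i$.

**Contributions.** We define the *width* $c$ of an adjustment set and show that it replaces the size of the set in the following guarantees.

- *Estimation:* Given a VAS of width at most $c$ in an unknown graph, the minimax exponent for the average treatment effect is exactly $\min(1/2,\beta/c)$ (Theorems 4.3 and 4.4). Edges may be arbitrarily weak.
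- *Local discovery:* If $\beta>c/2$, a VAS can be found and certified by the $\mathbf Z_5$ criterion at the parametric sample size. Latent and post-treatment variables are allowed (Theorem 4.7). Some dependence on width is unavoidable (Proposition 4.9).
- *Global discovery:* If any two mechanisms of a smooth, causally sufficient model share fewer than $2\beta$ variables, its equivalence class can be learned at the parametric sample size, for any in-degree (Corollary 4.8).

These results concern exponents. Their constants depend on the number of variables.

**Organization.** Section 2 fixes notation. Section 3 defines width and proves the smoothness property that underlies our results. Section 4 presents the algorithms and their guarantees. Section 5 discusses earlier work and Section 6 discusses limitations. Remaining proofs are in Appendix A.

## 2 Preliminaries

A causal model consists of a directed acyclic graph (DAG) $\mathcal G$ with at most $p$ nodes and a *mechanism* for each node, namely its conditional law given its parents. The *family* $\mathrm{fa}(u)$ consists of $u$ and its parents. Observed variables take values in $[0,1]$, and $X$ is binary. Latent variables take values in arbitrary standard Borel spaces. Every node counts as its own ancestor.

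We observe $n\ge3$ independent draws from the observed law $P$, with empirical law $P_n$. We write $Pf=\mathbb E_Pf$. Let $\psi_x=\mathbb E[Y\mid do(X=x)]$. The average treatment effect is $\tau=\psi_1-\psi_0$. Let $S$ be a set of $d$ observed covariates, with value $Z\in[0,1]^S$. We call $S$ a VAS if it contains no descendant of $X$ and blocks all backdoor paths from $X$ to $Y$ [Pearl, 1995].

Write $\beta=q+\gamma$, with $q$ a nonnegative integer and $0<\gamma\le1$. The bound $\|g\|_{C^\beta}\le M$ means that the partial derivatives of $g$ of order at most $q$ are bounded by $M$, and that those of order $q$ are $\gamma$-Hölder with constant $M$. Fix an integer $1\le c\le p$ and put $s=\min(\beta/c,1)$.

**Definition 2.1** (Mixed norm). For points $z,z'$ of a unit cube and a set $U$ of coordinates, let $z^U$ agree with $z'$ on $U$ and with $z$ elsewhere. Put
$$\Delta_Uf(z,z')=\sum_{V\subseteq U}(-1)^{|U\setminus V|}f(z^V),\qquad h_U=\prod_{i\in U}|z_i-z_i'| .$$
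Then $\|f\|$ is the least constant such that $|\Delta_Uf(z,z')|\le\|f\|\,h_U^{\,s}$ for all $U,z,z'$.

The case $U=\emptyset$ bounds $\sup|f|$. Functions of finite norm form a Banach space. Freezing coordinates, or averaging functions against a probability measure, preserves any bound on the norm. All cubes below have dimension at most $p$.

**Lemma 2.2** (Calculus of the mixed norm).

1. $\|fg\|\le2^p\|f\|\,\|g\|$.
2. If $f\ge a>0$, then $\|1/f\|$ is bounded in terms of $a$, $\|f\|$ and $p$.
3. If $g$ depends on at most $c$ coordinates, then $\|g\|\le2^c\|g\|_{C^\beta}$.

For an error probability $\alpha\in(0,1)$, define
$$\varepsilon_n=r_n+\sqrt{\frac{\log(2/\alpha)}n},\qquad r_n=\begin{cases}n^{-1/2},&\beta>c/2,\\ n^{-\beta/c}(\log n)^p,&\beta\le c/2.\end{cases}$$
Constants $C,C_0,C_1$ depend only on $p,c,\beta$ and the bounds $M,\eta$ of Definition 3.3. The value of $C$ may change between occurrences.

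**Lemma 2.3** (Uniform deviations). Let $(a_i,V_i)$, $i\le n$, be independent, with $|a_i|\le B$ and $V_i$ in a unit cube. With probability at least $1-\alpha$,
$$\sup_{\|f\|\le1}\Big|\frac1n\sum_{i}\big(a_if(V_i)-\mathbb E[a_if(V_i)]\big)\Big|\le C_1B\varepsilon_n .$$

## 3 Causal Partitions and Width

Let $S$ be a VAS. Delete the edges out of $X$, and then keep only the ancestors of $\{X,Y\}\cup S$. Call the result $\mathcal G_0$. In this section, families are taken in $\mathcal G_0$. Its *moral graph* joins any two nodes that lie in a common family. The backdoor criterion implies that $S$ separates $X$ from $Y$ in this moral graph [Lauritzen et al., 1990].

**Definition 3.1** (Partition around the exposure).

- The *treatment side* $T$ is the connected component of $X$ in the moral graph with $S$ removed.
- The *blanket* $A$ is the set of members of $S$ adjacent to $T$ in the moral graph.
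- The *remainder* $R$ consists of all other nodes of $\mathcal G_0$. It contains $Y$ and $S\setminus A$.

Every family lies in $T\cup A$ or in $A\cup R$. If $S$ contains all parents of $X$, then $T=\{X\}$ and $A$ is the parent set of $X$.

**Definition 3.2** (Bridges and width). A node $u$ is a *bridge* if $\mathrm{fa}(u)$ meets both $A$ and $R$. The *width* of $S$ is the maximum of $|\mathrm{fa}(u)\cap A|$ over bridges, or zero if there are none.

| Backdoor paths, $i=1,\dots,k$ | Smallest VAS | Bridges | Width |
|---|---|---|---|
| $X\leftarrow A_i\to B_i\to Y$ | $k$ | the $B_i$ | $1$ |
| $X\leftarrow A_i\leftarrow U\to Y$, with $U$ latent | $k$ | the $A_i$ | $1$ |
| $X\leftarrow A_i\to Y$ | $k$ | $Y$ | $k$ |

*Table 1: Size and width can differ without bound. In each row, $S$ contains all observed covariates.*

The second row describes a familiar setting. A clinician chooses treatment from recorded measurements, while the outcome depends on the patient's underlying state.

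**Definition 3.3** (Regularity). Fix $M\ge2$ and $0<\eta<1/2$. A model is *regular for $S$* if the following conditions hold.

- **R1.** $S$ is a VAS of width at most $c$.
- **R2.** $\eta\le P(X=1\mid Z)\le1-\eta$.
- **R3.** For each value of $X$, the mechanism of each bridge $u$ has a density $p_u\ge1/M$ with respect to a fixed probability measure. As a function of its arguments in $A$, it satisfies $\|p_u\|_{C^\beta}\le M$, uniformly in its other arguments.

Apart from R2, the other mechanisms are unrestricted. They may be discontinuous or deterministic. This always applies to the mechanism of $X$, and in the first two rows of Table 1 it also applies to that of $Y$.

Let $P_x$ be the law obtained when $X$ is generated as usual but its children receive the constant $x$, as in Richardson and Robins [2013]. The measures $P_x$ and $P$ agree on observed events within $\{X=x\}$. They also give the same law to $(X,Z)$. The mean of $Y$ under $P_x$ is $\psi_x$.

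**Theorem 3.4** (Smoothness across the blanket). There is a constant $L\ge2$, depending only on $p,c,\beta,M$, with the following property. In every regular model and for each $x$, the conditional law of $R$ given $T\cup A$ under $P_x$ has the form $k(Z_A,r)\,\nu(dr)$. Here $\nu$ is a probability measure and
$$k\ge1/L,\qquad\int k(z_A,r)\,\nu(dr)=1,\qquad\|k(\cdot,r)\|\le L\ \text{ for all }r.\tag{1}$$
In particular, $m_x(z_A)=\mathbb E[Y\mid X=x,Z_A=z_A]$ has a version with $\|m_x\|\le L$, and $\psi_x=Pm_x$.

*Intuition.* Differentiate a product of bridge densities once in every coordinate of $A$. No factor is differentiated more than $c$ times, however large $A$ is.

*Proof.* Replace each bridge mechanism by its reference measure, and call the resulting law $P^0$. Every edge between $R$ and $T\cup A$ points into a bridge. Hence $R$ is independent of $T\cup A$ under $P^0$. Let $\nu$ be its law.

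The density of $P_x$ with respect to $P^0$ is $g(z_A,r)=\prod_{u\text{ bridge}}p_u$, which does not involve $T$. The required conditional density is therefore
$$k(z_A,r)=\frac{g(z_A,r)}{\int g(z_A,r')\,\nu(dr')}.$$
Each of the at most $p$ factors of $g$ depends on at most $c$ coordinates of $z_A$. Parts 1 and 3 of Lemma 2.2 bound $\|g(\cdot,r)\|$ uniformly in $r$. The denominator obeys the same bound, and $M^{-p}\le g\le M^p$. Parts 1 and 2 now give (1).

Finally, put $m_x=\int r_Y\,k(\cdot,r)\,\nu(dr)$, where $r_Y$ is the $Y$-coordinate of $r$. Then $\|m_x\|\le L$ and $m_x(Z_A)=\mathbb E_{P_x}[Y\mid X,Z_A]$. The remaining claims follow from the properties of $P_x$ above. ∎

## 4 Adjustment by Balancing and Intersection

If $A$ were known, we could weight the exposed units to balance all functions of $Z_A$ with bounded mixed norm. Two difficulties arise when it is unknown. Weights that use covariates outside $A$ may correlate with an irregular outcome mechanism. And $A$ cannot be recovered uniformly, since some of its members may have very weak effects. We therefore seek a subset of $A$ that suffices at the given sample size.

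**Definition 4.1** (Resampler). For $I\subseteq S$, an *$I$-resampler* is an operator
$$Kf(z)=\int f\big(z_I,\zeta(r)\big)\,k(z_I,r)\,\nu(dr).$$
Here $\nu$ is a probability measure, $\zeta$ takes values in $[0,1]^{S\setminus I}$, and $k$ satisfies (1) with $I$ in place of $A$.

A resampler keeps the coordinates in $I$ and smoothly redraws the others. By Lemma 2.2, $\|Kf\|\le2^pL\|f\|$. Theorem 3.4 supplies an $A$-resampler $K_A$ with
$$K_Af(Z)=\mathbb E[f(Z)\mid X,Z_A].\tag{2}$$

> **Algorithm 1: Balance and intersect**
>
> **Input:** data $(X_i,Y_i,Z_i)_{i\le n}$, constants $s,L,\eta$, and a threshold $\delta$.
>
> 1. For each $J\subseteq S$, write $\rho^Jf=\frac1n\sum_i(X_iw_i^J-1)f(Z_i)$. Choose $w^J\in[0,1/\eta]^n$ to minimize the supremum of $|\rho^Jf|$ over functions $f$ of $z_J$ with $\|f\|\le1$. Break ties by least Euclidean norm.
> 2. Say that $I\subseteq S$ *passes* if
> $$\inf_{K}\ \max_{J\subseteq I}\ \sup_{\|f\|\le1}|\rho^J(f-Kf)|<\delta ,$$
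> where $K$ ranges over $I$-resamplers and $f$ over functions on $[0,1]^S$.
> 3. Let $\hat I$ be the intersection of all passing sets.
> 4. Return $\hat\psi_1=\frac1n\sum_iX_iw_i^{\hat I}Y_i$.

Running the algorithm with $1-X$ gives $\hat\psi_0$. Put $\hat\tau=\hat\psi_1-\hat\psi_0$. The set $S$ always passes, with $K$ the identity. The statistic in Step 2 is continuous in the points and weights, because the functions $f-Kf$ are uniformly bounded and equicontinuous.

**High-Level Overview.** Step 1 builds weights that use only the exposure and the covariates in $J$. Step 2 asks whether the covariates outside $I$ behave as if they had been smoothly redrawn from those in $I$, without regard to exposure. The blanket passes with high probability, so Step 3 yields $\hat I\subseteq A$. Other sets may pass by accident. The next lemma shows that intersecting them costs only a constant factor.

**Lemma 4.2** (Stable intersection). For $l=1,\dots,m$, with $m\le2^d$, let $K_l$ be any $I_l$-resampler. Every $f$ with $\|f\|\le1$ can be written as
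$$f=f_\infty+\sum_{l=1}^m(g_l-K_lg_l),$$
where $f_\infty$ depends only on the coordinates in $\bigcap_lI_l$, and $\|f_\infty\|,\|g_l\|\le C$.

The resamplers need not be conditional laws of any common distribution. This is why no faithfulness assumption is needed.

**Theorem 4.3** (Upper bound). Let $\delta=C_0\varepsilon_n$ for a sufficiently large constant $C_0$. In every model that is regular for $S$,
$$P\big(|\hat\tau-\tau|\le C\varepsilon_n\big)\ge1-\alpha .$$

Thus $\hat\tau\pm C\varepsilon_n$ is a finite-sample confidence interval, valid over all graphs in the class.

**Sample Complexity.** Let $\mathcal R_n$ be the infimum of the radii $r$ for which some estimator is within $r$ of $\tau$ with probability at least $0.9$ in every model regular for $S$. The estimator may know $S$ and the constants, but not the graph.

**Theorem 4.4** (Minimax rate). For every fixed $d$ with $c\le d\le p-2$,
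$$\mathcal R_n\asymp n^{-1/2}\quad\text{if }\beta>c/2,\qquad\qquad\mathcal R_n=n^{-\beta/c+o(1)}\quad\text{if }\beta\le c/2 .$$
The lower bounds hold even for a single known graph, provided that it satisfies R1, contains $X\to Y$, and has $c$ common parents of $X$ and $Y$ in $S$.

For example, take $k=20$ and $\beta=2$ in Table 1. The exponent is $1/2$ in the first two rows and $1/10$ in the third, although the smallest VAS has the same size in all three.

### 4.1 Discovering and Certifying the Adjustment Set

We now drop the assumption that a VAS is given. As usual, finite-sample discovery requires a quantitative form of faithfulness [Zhang and Spirtes, 2003].

**Definition 4.5** (Strong faithfulness). Let $u,v$ be distinct observed variables outside an observed set $I$. For a Markov kernel $\kappa$ from $[0,1]^I$ to $[0,1]$, put
$$K_\kappa f(z_u,z_I,z_v)=\int f(z_u,z_I,y)\,\kappa(z_I,dy),$$
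$$D_P(u,v\mid I)=\inf_\kappa\sup_{\|f\|\le1}|P(f-K_\kappa f)| .$$
The law $P$ is *$\lambda$-strongly faithful* if $D_P(u,v\mid I)\ge\lambda$ whenever $u$ and $v$ are d-connected given $I$.

The infimum is over all kernels, smooth or not. Our test restricts it. Put $L_1=2^{2p+1}L$. Define $\hat D(u,v\mid I)$ by replacing $P$ with $P_n$ and allowing only kernels for which $\|K_\kappa f\|\le L_1\|f\|$ for all $f$. The test *accepts* $(u,v\mid I)$ if
$$\hat D(u,v\mid I)\le t_n,\qquad t_n=(1+L_1)C_1\varepsilon_n .$$

**Lemma 4.6** (The independence test). We have $D_P(u,v\mid I)=0$ if and only if $u\perp v\mid I$. Moreover, for every $P$, with probability at least $1-\alpha$ the following hold for all triples at once.

1. Every accepted triple has $D_P(u,v\mid I)\le2t_n$.
2. If $u\perp v\mid I$ and some allowed kernel is a version of the law of $v$ given $I$, then the triple is accepted. This includes all marginal independences.

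Call a covariate $W$ a *candidate instrument* if it is marginally dependent on $X$, and some other observed variable is dependent on $X$ but independent of $W$. The $\mathbf Z_5$ criterion of Maasch et al. [2024] for $W$ and $S$ is $W\perp Y\mid\{X\}\cup S$.

> **Algorithm 2: Certified local discovery**
>
> 1. Test all marginal independences and list the candidate instruments.
> 2. For each candidate $W$, let $S_W$ be the set of covariates found to be marginally independent of $W$.
> 3. Return every $I\subseteq S_W$ for which $(W,Y\mid\{X\}\cup I)$ is accepted. Abstain if there is none.

**Theorem 4.7** (Local discovery under latent confounding). Suppose that $P$ is $\lambda$-strongly faithful and $2t_n<\lambda$. With probability at least $1-\alpha$, both of the following hold.

1. Every set returned by Algorithm 2 is a VAS. This requires no smoothness.
2. Suppose that $W$ is a candidate instrument, each member of $S$ is marginally independent of $W$, the pair $(W,S)$ satisfies the $\mathbf Z_5$ criterion, and the model is regular for $S$. Then the blanket of $S$ is returned.

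For $\beta>c/2$, a sample of size $C\lambda^{-2}\log(2/\alpha)$ suffices. Otherwise $\lambda^{-c/\beta}$ suffices, up to constants and logarithmic factors. If part 2 applies with $S=S_W$, Algorithm 1 on $S_W$ then estimates the effect as in Theorem 4.3. The data can be reused, since $S_W$ equals a fixed set on the event of the theorem.

**Corollary 4.8** (Global discovery). Suppose that there are no latent variables and that any two distinct nodes have families sharing at most $c$ members. Suppose that every mechanism has a density $p_u\ge1/M$ with $\|p_u\|_{C^\beta}\le M$, where $\beta>c/2$. Under $\lambda$-strong faithfulness, $C\lambda^{-2}\log(2/\alpha)$ samples determine the Markov equivalence class with probability at least $1-\alpha$.

The next result shows that these sample sizes come from small width, and not merely from our choice of dependence measure.

**Proposition 4.9** (Width is needed for certification). Let $|S|=c$ and $p\ge c+3$. For each $n$ there is a law $Q$, generated with an unmeasured confounder of $X$ and $Y$, such that:

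1. $D_Q(W,Y\mid\{X\}\cup I)\ge n^{-2\beta/c}/C$ for every $I\subseteq S$.
2. If a test accepts with probability at least $0.9$ in all regular models satisfying the $\mathbf Z_5$ criterion, it accepts with probability at least $0.85$ under $Q$.

Detecting a violation of size $\lambda$ therefore needs $\Omega(\lambda^{-c/(2\beta)})$ samples.

## 5 Comparison to Prior Methods

**Causal Discovery.** Certification by an auxiliary variable goes back to Entner et al. [2013], and the screening in Algorithm 2 follows Maasch et al. [2024]. Reducing a VAS to the blanket of the exposure is due to de Luna et al. [2011]. We claim no novelty for these graphical ideas. Recent complexity results, such as Franquesa Monés et al. [2026], count calls to an independence oracle. Our results bound the data needed to answer such calls.

**Independence Testing.** Without restrictions on the null hypothesis, a uniformly valid conditional independence test has no power [Shah and Peters, 2020]. Boeken et al. [2026] and Sutherland [2026] prove pointwise impossibility results. Neykov et al. [2021] obtain minimax rates under smoothness. Theorem 3.4 shows that the particular null hypotheses used in discovery can have much more structure than ordinary smoothness conveys.

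**Effect Estimation.** Robins and Ritov [1997] show that uniformly consistent estimation is impossible with unrestricted nuisance functions. Robins et al. [2009] give the Hölder threshold quoted in Section 1. For discrete covariates, Zeng et al. [2024] and Choo et al. [2024] give bounds in terms of the number of states of an adjustment set. None of these bounds distinguishes the rows of Table 1 through their bridges.

The closest positive results assume that the nuisance functions lie in a favorable class. Examples are the highly adaptive lasso [van der Laan, 2017] and minimax balancing [Kallus, 2020; Hirshberg and Wager, 2021], from which Step 1 of Algorithm 1 is taken. We derive such a class from the causal graph. It applies only on an unknown subset of the covariates, and Lemma 4.2 shows that this subset need not be identified.

**Techniques.** Lemmas 2.2 and 2.3 are standard facts about dominating mixed smoothness [Dũng et al., 2018]. Smoothing by integration is familiar in numerical analysis [Griebel et al., 2013]. In density estimation, latent product structure gives dimension-free exponents [Vandermeulen and Ledent, 2021], and graphical structure gives exponents governed by clique size [Vandermeulen et al., 2024]. Width concerns intersections of families, so it can be small when cliques are large. The proof of Lemma 4.2 uses Doeblin's contraction argument and the Poisson equation of a Markov chain. The lower bound uses moment matching, as in Lepski et al. [1999] and Zeng et al. [2024]. We make no priority claim for the unstructured case $c=d$.

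## 6 Limitations and Future Work

Our constants grow at least exponentially with $p$. The algorithms enumerate subsets and optimize over infinite-dimensional classes, so they do not share the polynomial runtime of LDP. They also require bounds on width and smoothness, which they do not verify. The margin $\lambda$ is measured with smooth test functions, which is more demanding than a margin in total variation.

Three questions about sharpness remain open. For $\beta\le c/2$, the exponents in Theorem 4.7 and Proposition 4.9 differ by a factor of two. The root-$n$ threshold may fall below $c/2$ if the exposure mechanism is also smooth. Finally, a particular graph whose width is attained only at bridges other than $Y$ may admit a faster rate than the worst case of its class.

## Appendix A: Proofs

### A.1 Calculus of the Mixed Norm (Lemma 2.2)

Applying the one-coordinate product rule successively gives
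$$\Delta_U(fg)(z,z')=\sum_{V\subseteq U}\Delta_Vf(z,z')\;\Delta_{U\setminus V}g(z^V,z').\tag{3}$$
This proves part 1. For part 2, apply (3) to $f\cdot(1/f)=1$ with $U\ne\emptyset$. Isolate the term $f(z)\Delta_U(1/f)$ and induct on $|U|$.

For part 3, the difference vanishes unless $g$ depends on every coordinate of $U$. So let $t=|U|\le c$, and order the increments as $h_1\le\dots\le h_t\le1$. We may assume that they are positive.

If $t\le q$, integrating the mixed derivative gives $|\Delta_Ug|\le\|g\|_{C^\beta}h_U$, which suffices. If $t>q$, integrate in the first $q$ coordinates and use the Hölder condition in the next. Each remaining difference costs a factor of two, so
$$|\Delta_Ug|\le2^c\|g\|_{C^\beta}\,h_1\cdots h_q\,h_{q+1}^\gamma .$$
The exponents $(1,\dots,1,\gamma,0,\dots,0)$ are nonincreasing and sum to $\beta$, while the numbers $\log h_i$ are nondecreasing. By Chebyshev's sum inequality, $h_1\cdots h_qh_{q+1}^\gamma\le h_U^{\beta/t}\le h_U^s$. ∎

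### A.2 Uniform Deviations (Lemma 2.3)

For $t\in[0,1]$, put $[t]_j=2^{-j}\min(\lfloor2^jt\rfloor,2^j-1)$. For a multi-index $j$ of nonnegative integers, let $U=\{i:j_i\ge1\}$ and $|j|=\sum_ij_i$. Define
$$Q_jf(z)=\Delta_Uf(z^-,z^+),$$
where $z_i^-=[z_i]_{j_i-1}$ and $z_i^+=[z_i]_{j_i}$ on $U$, and both are zero elsewhere.

If $\|f\|\le1$, then $|Q_jf|\le2^{-s|j|}$. The function $Q_jf$ is constant on each of the $2^{|j|}$ dyadic boxes of shape $j$. Telescoping in each coordinate gives $f=\sum_jQ_jf$, with uniform convergence.

Let $\xi$ be the centered signed measure in the lemma. Over the boxes $b$ of one shape, $\sum_b\operatorname{Var}\xi(b)\le B^2/n$. Cauchy–Schwarz and the trivial bound give
$$\mathbb E\sum_b|\xi(b)|\le B\min\big(2,\sqrt{2^{|j|}/n}\big).$$
There are at most $(l+1)^{p-1}$ multi-indices with $|j|=l$. Hence
$$\mathbb E\sup_{\|f\|\le1}|\xi f|\le B\sum_{l\ge0}(l+1)^{p-1}2^{-sl}\min\big(2,\sqrt{2^l/n}\big)\le CBr_n .$$
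For $s>1/2$, the last step uses summability of $(l+1)^{p-1}2^{(1/2-s)l}$. For $s\le1/2$, split the sum at $l=\log_2n$.

Changing one pair $(a_i,V_i)$ changes the supremum by at most $2B/n$. McDiarmid's inequality completes the proof. ∎

### A.3 Stable Intersection (Lemma 4.2)

Let $I=\bigcap_lI_l$ and $H=K_1\cdots K_m$. Write $z=(v,y)$, with $v=z_I$ and $y=z_{S\setminus I}$.

*Step 1: The composite operator.* Each coordinate outside $I$ is redrawn by at least one $K_l$. Therefore
$$Hf(v,y)=\int f\big(v,\zeta(r)\big)\,t(v,y,r)\,\nu(dr),\tag{4}$$
where $r=(r_1,\dots,r_m)$, the measure $\nu$ is the product of the reference measures, and $\zeta$ does not depend on $(v,y)$. For fixed $r$, the function $t$ is a product of the $m$ densities $k_l$, each with some coordinates frozen. Thus
$$\int t\,d\nu=1,\qquad t\ge\theta:=L^{-m},\qquad\|t(\cdot,\cdot,r)\|\le B:=(2^pL)^m .$$
The operator $H$ is bounded, and it fixes every function of $v$ alone.

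*Step 2: Decay of the dependence on $y$.* For $U\subseteq I$, let $a_U(f)$ be the least constant such that, for all $v,v'$, the oscillation of $y\mapsto\Delta_U[f(\cdot,y)](v,v')$ is at most $a_U(f)h_U^s$. Here oscillation means supremum minus infimum. Clearly $a_U(f)\le2\|f\|$.

Apply (3), in the variable $v$, under the integral in (4).

- The term $V=U$ averages $\Delta_Uf$ against a probability density that is at least $\theta$. The part of this average with constant weight $\theta$ does not depend on $y$. Its oscillation is therefore at most $(1-\theta)a_U(f)h_U^s$.
- For $V\ne U$, we have $\int\Delta_{U\setminus V}t\,d\nu=0$. We may thus subtract from $\Delta_Vf$ its value at $y=0$. The term is then at most $B\,a_V(f)h_U^s$ in absolute value.

It follows that
$$a_U(Hf)\le(1-\theta)\,a_U(f)+2B\sum_{V\subsetneq U}a_V(f).$$
The coefficient matrix of this system is nonnegative and triangular, with diagonal entries $1-\theta$. Writing $f_j=H^jf$, we obtain
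$$b_j:=\max_{U\subseteq I}a_U(f_j)\le C(1-\theta/2)^j .$$

*Step 3: Convergence in the full norm.* Put $e_j(v,y)=f_j(v,y)-f_j(v,0)$. For each fixed $y$, we have $\|e_j(\cdot,y)\|\le b_j$. Formula (4) uses only such sections, so $\|He_j\|\le2^pBb_j$. Since $H$ fixes $f_j(\cdot,0)$,
$$f_{j+2}-f_{j+1}=(H-\mathrm{Id})He_j .$$
Hence $f_j$ converges geometrically in norm to a function $f_\infty$ with $\|f_\infty\|\le C$. The limit depends only on $v$, because $b_j\to0$.

*Step 4: The decomposition.* Let $g=\sum_{j\ge0}(f_j-f_\infty)$. Then $\|g\|\le C$ and $g-Hg=f-f_\infty$. Put $g_l=K_{l+1}\cdots K_mg$, with $g_m=g$. These functions have norm at most $C$, and $\sum_l(g_l-K_lg_l)$ telescopes to $g-Hg$. ∎

### A.4 Correctness of Algorithm 1 (Theorem 4.3)

We treat $\hat\psi_1$, since $\hat\psi_0$ is symmetric. Write $\mu=m_1$, viewed as a function on $[0,1]^S$. Each of the three events below holds with probability at least $1-\alpha/6$. Union bounds over subsets of $S$ only change the constants.

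*Event 1: Each set is balanced on its own coordinates.* Fix $J\subseteq S$ and put $\pi_J(z_J)=P(X=1\mid Z_J=z_J)$. By R2, the weights $1/\pi_J(Z_{i,J})$ are feasible in Step 1. For every bounded function $f$ of $z_J$,
$$\mathbb E\big[(X/\pi_J(Z_J)-1)f(Z_J)\big]=0 .$$
Lemma 2.3 and the optimality of $w^J$ give
$$|\rho^Jf|\le C\varepsilon_n\|f\|\quad\text{for all }J\subseteq S\text{ and all functions }f\text{ of }z_J.\tag{5}$$

*Event 2: The blanket passes.* Condition on $(X_i,Z_{i,A})_{i\le n}$. For $J\subseteq A$, the weights $w^J$ are then fixed. The $Z_i$ remain independent, and by (2) the conditional mean of $f(Z_i)$ is $K_Af(Z_i)$. Applying Lemma 2.3 conditionally gives
$$\max_{J\subseteq A}\sup_{\|f\|\le1}|\rho^J(f-K_Af)|\le C\varepsilon_n .$$
Choose $C_0$ larger than this constant. Then $A$ passes, so $\hat I\subseteq A$.

*Event 3: The noise is small.* Under the same conditioning, the variables $X_i(Y_i-\mu(Z_i))$ are independent, centered and bounded by one. Hoeffding's inequality gives
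$$\max_{J\subseteq A}\Big|\frac1n\sum_iX_iw_i^J\big(Y_i-\mu(Z_i)\big)\Big|\le C\varepsilon_n .$$
Applied unconditionally, it also gives $|P_n\mu-P\mu|\le C\varepsilon_n$.

Now assume all three events, and write
$$\hat\psi_1-\psi_1=\frac1n\sum_iX_iw_i^{\hat I}\big(Y_i-\mu(Z_i)\big)+\rho^{\hat I}\mu+(P_n\mu-P\mu).$$
Since $\hat I\subseteq A$, Event 3 bounds the first and last terms.

For the middle term, list the passing sets as $I_1,\dots,I_m$, with witnessing resamplers $K_1,\dots,K_m$. Because $\|\mu\|\le L$, Lemma 4.2 gives
$$\mu=f_\infty+\sum_l(g_l-K_lg_l),$$
where $f_\infty$ is a function of $z_{\hat I}$ and all norms are at most $C$. By (5), $|\rho^{\hat I}f_\infty|\le C\varepsilon_n$. Since $\hat I\subseteq I_l$, the test passed by $I_l$ includes the case $J=\hat I$. Hence $|\rho^{\hat I}(g_l-K_lg_l)|\le C\delta$ for each $l$. Summing gives $|\rho^{\hat I}\mu|\le C\varepsilon_n$. ∎

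### A.5 The Minimax Rate (Theorem 4.4)

The upper bounds follow from Theorem 4.3. For the lower bounds, fix a graph as in the statement. Make every variable other than $X$ and $Y$ independent and uniform on $[0,1]$. Let $Y$ be binary, with the uniform reference measure, and let it be a fair coin when $X=0$.

For the bound of order $n^{-1/2}$, let $X$ be a fair coin. Let $\mathbb E[Y\mid X=1]$ equal either $1/2$ or $1/2+a_0n^{-1/2}$. The Kullback–Leibler divergence between the two sample laws is $O(a_0^2)$. For small $a_0$, Pinsker's inequality gives the claim.

For the other bound, fix an integer $\ell\ge1$. We show that $\mathcal R_n\ge c_\ell\,n^{-(\beta/c)(1+1/\ell)}$ for all large $n$, where $c_\ell>0$. Since $\ell$ is arbitrary, this suffices.

*The models.* Let $z\in[0,1]^c$ be the value of the $c$ common parents. Divide this cube into $N=h^{-c}$ cells of side $h$. Choose $1/h$ to be the least integer for which $N^\ell\ge20n^{\ell+1}$.

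Let $b_0$ be a nonzero smooth function with values in $[0,1]$, compactly supported in $(0,1)^c$. Let $b$ consist of a rescaled copy of $b_0$ in every cell, and put $\bar b=\int b_0$. In cell $j$, set
$$P(X=1\mid z)=\pi_j,\qquad P(Y=1\mid X=1,z)=\tfrac12\big(1+a\,\omega_j\,b(z)\big).$$
Here $\pi_j\in[\eta,1-\eta]$, $\omega_j\in\{-1,1\}$ and $a=a_0h^\beta$. For a sufficiently small constant $a_0$, the density of $Y$ is at least $1/2$ and has $C^\beta$ norm at most $2$. All these models are therefore regular, and
$$\tau=\frac{a\bar b}{2N}\sum_j\omega_j .$$

*The priors.* Fix distinct points $t_0,\dots,t_\ell\in[\eta,1-\eta]$. Their Vandermonde matrix is invertible. Hence there are $u_0,\dots,u_\ell\in[-1,1]$ with
$$\sum_iu_it_i^k=0\quad(k=1,\dots,\ell),\qquad\bar u:=\frac1{\ell+1}\sum_iu_i>0.\tag{6}$$
Under each of two priors $\Pi_\pm$, the pairs $(\pi_j,\omega_j)$ are independent across cells. The value $\pi_j$ is uniform on the $t_i$, and $\mathbb E[\omega_j\mid\pi_j=t_i]=\pm u_i$.

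Put $r=a\bar b\bar u/4$. By the law of large numbers, $\tau>r$ under $\Pi_+$ and $\tau<-r$ under $\Pi_-$, each with probability tending to one.

*Indistinguishability.* The covariates have the same law in all models, so condition on them. An observation in cell $j$ contributes to the likelihood either
$$\tfrac12(1-\pi_j)\qquad\text{or}\qquad\tfrac12\pi_j\big(1\pm a\omega_jb(z)\big).$$
Since $\omega_j^2=1$, a product of at most $\ell$ such factors has the form $F_0(\pi_j)+\omega_jF_1(\pi_j)$. The polynomial $F_1$ has degree at most $\ell$. It has no constant term, because $\omega_j$ appears only together with a factor $\pi_j$. By (6), the product has the same mean under both priors.

The two mixture laws thus agree whenever no cell contains more than $\ell$ observations. Their total variation distance is at most $\binom n{\ell+1}N^{-\ell}\le1/20$.

Suppose that an estimator were within $r$ of $\tau$ with probability at least $0.9$ in every regular model. It would be positive with probability at least $0.9-o(1)$ under one mixture, and at most $0.1+o(1)$ under the other. This contradicts the total variation bound. Finally, $r\asymp h^\beta\asymp n^{-(\beta/c)(1+1/\ell)}$. ∎

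### A.6 Discovery (Lemma 4.6, Theorem 4.7 and Corollary 4.8)

*Proof of Lemma 4.6.* Under conditional independence, the conditional law of $v$ given $I$ shows that $D_P=0$.

Conversely, suppose that $D_P=0$, and take a minimizing sequence $\kappa_j$. Fix a smooth function $\varphi$ on $[0,1]$. The functions $\mu_j(z_I)=\int\varphi(y)\kappa_j(z_I,dy)$ are uniformly bounded. A subsequence therefore converges weakly in $L^2(P)$ to a function $\mu$ of $z_I$. For every smooth $g(z_u,z_I)$,
$$P[g\,\varphi(z_v)]=\lim_jP[g\mu_j]=P[g\mu].$$
So the conditional mean of $\varphi(z_v)$ given $u$ and $I$ depends only on $I$. Since $\varphi$ was arbitrary, $u\perp v\mid I$.

Now apply Lemma 2.3 once, to the vector of all observed variables. With probability at least $1-\alpha$, we have $|P_nf-Pf|\le C_1\varepsilon_n\|f\|$ for all $f$. On this event, every allowed kernel and every $f$ with $\|f\|\le1$ satisfy
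$$|(P_n-P)(f-K_\kappa f)|\le t_n .$$
Both claims follow. When $I=\emptyset$, every kernel is allowed, because $K_\kappa$ only averages sections of $f$. ∎

*Proof of Theorem 4.7.* Work on the event of Lemma 4.6. Since $2t_n<\lambda$, every accepted triple is a d-separation, and all marginal tests are correct. Recall that two nodes are marginally d-connected exactly when they have a common ancestor.

Let $W$ be a candidate instrument. Then $X$ is not an ancestor of $W$, since otherwise every variable dependent on $X$ would be dependent on $W$. Hence there is a path from $W$ to $X$ that has no colliders and ends with an edge into $X$. Every node on this path, and every descendant of $X$, shares an ancestor with $W$. None of these nodes lies in $S_W$.

For part 1, let $I\subseteq S_W$ be returned. It contains no descendant of $X$. Suppose that some backdoor path from $X$ to $Y$ were open given $I$. Joining it to the path above gives a walk from $W$ to $Y$ on which $X$ occurs once, as a collider. This walk is open given $\{X\}\cup I$, contradicting the accepted d-separation. So $I$ is a VAS.

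For part 2, no ancestor of $W$ is an ancestor of $S$, by marginal independence. Nor is any ancestor of $W$ an ancestor of $Y$ in $\mathcal G_0$. Such a node would have directed paths to $W$ and $Y$ avoiding $\{X\}\cup S$, contrary to the $\mathbf Z_5$ criterion.

An ancestor of $W$ that belongs to $\mathcal G_0$ therefore has a directed path to $X$ avoiding $S$, and so lies in $T$. The other ancestors of $W$ are generated from these nodes and independent noise. Thus $W$ is independent of $R$ given $T\cup A$ under $P_x$.

By Theorem 3.4, the law of $Y$ given $W$, $Z_A$ and $X=x$ is a kernel $\kappa_x(z_A,\cdot)$ whose operator has norm at most $2^pL$. The kernel $(1-x)\kappa_0+x\kappa_1$ is defined for all $x\in[0,1]$. By Lemma 2.2, its operator has norm at most $2^{2p+1}L=L_1$. Lemma 4.6 now shows that $(W,Y\mid\{X\}\cup A)$ is accepted. ∎

*Proof of Corollary 4.8.* Test all triples, and take $n$ large enough that $2t_n<\lambda$. On the event of Lemma 4.6, only true d-separations are accepted.

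Let $u,v$ be nonadjacent, named so that $v$ is not a descendant of $u$. Let $I$ be the parent set of $u$, so that $u\perp v\mid I$. The proof of (1) applies with $(u,v,I)$ in place of $(X,Y,S)$. It uses neither R2 nor that $X$ is binary, and no edge out of $u$ occurs among the ancestors of $\{u,v\}$. The width is at most $c$, by the assumption on families. So the law of $v$ given $I$ is an allowed kernel, and $(u,v\mid I)$ is accepted.

We thus find a true separating set for every nonadjacent pair, and none for an adjacent pair. This determines the skeleton. An unshielded triple is a collider exactly when its middle node is absent from the separating set of its endpoints. The skeleton and these colliders determine the equivalence class [Spirtes et al., 2000]. ∎

### A.7 Lower Bound for Certification (Proposition 4.9)

Let $Z$ be uniform on $[0,1]^c$. Use the cells, the function $b$ and the amplitude $a=a_0h^\beta$ from Appendix A.5. This time, let $1/h$ be the least integer with $N\ge10n^2$. Take $W,X,Y$ binary, and recode their values as $w,x,y\in\{-1,1\}$. In cell $j$, put
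$$P_\omega(w,x,y\mid z)=\tfrac18\Big(1+\frac{wx(1+\omega_j)}4\Big)\big(1+y\,a\,\omega_j\,b(z)\big).$$
This is a model on the graph $W\to X\leftarrow Z\to Y$. It satisfies the $\mathbf Z_5$ criterion. It is regular, since $X$ is a fair coin given $Z$ and the only bridge is $Y$.

Draw the $\omega_j$ as independent fair signs. Averaging a single observation gives
$$Q(w,x,y\mid z)=\tfrac18\Big(1+\frac{wx}4+\frac{wxy\,a\,b(z)}4\Big).$$
This law also arises when $\omega_j$ is replaced by a latent sign, drawn afresh for each unit, that affects both $X$ and $Y$.

The mixture of the sample laws $P_\omega^{\otimes n}$ agrees with $Q^{\otimes n}$ whenever all observations fall in distinct cells. Their total variation distance is therefore at most $n^2/(2N)\le1/20$. This proves part 2.

For part 1, take $f=(wx-\tfrac14)y$, which has mixed norm at most $C$. Direct calculation gives $Qf=a\bar b/4$. Under $Q$, the conditional mean of $wx$ given $(X,Z)$ is $1/4$. Hence $Q(K_\kappa f)=0$ for every kernel $\kappa$ that redraws $Y$ from $X$ and $Z_I$. It follows that
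$$D_Q(W,Y\mid\{X\}\cup I)\ge a/C\asymp n^{-2\beta/c}.\qquad\blacksquare$$
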